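# Boolean Functions in a Magnetic Field and Shannon-Limit Coding for the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A random joint source–channel code behaves like the random energy model (REM) in a magnetic field set by the source bias. Beyond the Shannon limit it is a paramagnet, whose output says nothing about any single source bit. We determine how far this can be improved without giving up the limit.

Consider a binary memoryless source and any sequence of codes attaining the Shannon limit of a binary symmetric channel. We prove that, on every strictly noisier binary symmetric channel, almost all source bits are asymptotically no more predictable than the best equally biased Boolean function of fair coins observed through that channel. This holds for every continuous convex measure of predictability, and a positive fraction of the bits can approach the bound. For a fixed pair of channels, we deduce the best bit error rate exactly in zero field, to first order in weak fields, and up to the exact exponent of its gain over the REM in strong fields.

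## 1. Introduction

Since the work of Sourlas [2], random codes have often been studied through Derrida's REM [3]. Merhav [1] extended this correspondence to joint source–channel coding, where a source with $\Pr\{U_i=+1\}=q$ acts as a field $H=\frac12\ln\frac q{1-q}$. In his phase diagram, correct decoding extends to the Shannon limit, which no code can pass. Beyond that limit the symbol MAP decoder is in the paramagnetic phase. It is natural to ask how much order a better code can retain there, and how the answer depends on the field.

Related questions arise in the study of graceful degradation. Converses for general codes were given by Reznic, Feder and Zamir [4], Khezeli and Chen [5], and Kochman, Ordentlich and Polyanskiy [6]. For an unbiased source sent losslessly over the better of two binary symmetric channels, the bound of [6] on the error rate over the worse one tends to zero as the channels merge. Roozbehani and Polyanskiy [7] proved threshold behavior on the erasure channel for systematic linear codes and for systematic codes of high rate.

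In this work we allow arbitrary encoders and reduce the question to an extremal problem for a single Boolean function. Inequalities for Boolean functions thus become converses for codes. Let $p'$ be the crossover probability of the worse channel and $\rho=1-2p'$, and keep both channels fixed. The smallest bit error rate of a Shannon-limit code turns out to be

$$p'+\tfrac12\rho|H|+o(|H|)\quad(H\to0),\qquad (1-q)-(1-q)^{1/\rho^2+o(1)}\quad(H\to+\infty).$$

The REM gives $\min\{q,1-q\}$.

Several ingredients are borrowed. Good codes have nearly uniform outputs [8] and little extrinsic information [9]. Revealing a few random variables decorrelates a posterior [10]. Our martingale comparison adapts Eldan's proof [12] of Borell's inequality [11]. The decomposition into influential bits and a Gaussian threshold follows [13], [14], and the thresholds are recombined as in [15]. The construction uses codewords correlated with the source [16], [17]. What is new is a decomposition of this kind for a code, whose output may be nearly singular with respect to the uniform law and whose influential bits could depend on the output.

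Section 2 collects background. Section 3 states and proves the reduction. Section 4 derives the bit error rates.

## 2. Background

### 2.1 Joint Source–Channel Coding and the REM

Fix $0<q<1$ and $0<p<p'<\frac12$. The source word $U\in\{\pm1\}^N$ has i.i.d. entries of mean $2q-1=\tanh H$. An encoder maps it to $X=x(U)\in\{\pm1\}^n$. Logarithms are natural, $h$ is the binary entropy function, and $\mathsf H$ denotes entropy. Put $C=\ln2-h(p)$ and $\theta=h(q)/C$.

A sequence of encoders *attains the Shannon limit* if $n/N\to\theta$ and the symbol MAP bit error rate on BSC($p$) tends to zero. By Fano's inequality, the output of BSC($p$) then has entropy $n\ln2-o(N)$.

Now let $Y$ be the output of BSC($p'$). The *local magnetizations* are $m_i=\mathbb E[U_i|Y]$. We measure predictability by $\mathbb E\Phi(m_i)$, with $\Phi$ convex. For example, the error probability of bit $i$ is $\frac12(1-\mathbb E|m_i|)$, and $\Phi(m)=m^2$ gives the Edwards–Anderson parameter. In the ensemble of [1], soft covering [18] makes $Y$ nearly uniform even given $U_i$, so $m_i\to\tanh H$.

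### 2.2 Boolean Functions

For $f:\{\pm1\}^\ell\to\mathbb R$, let $T_\rho f(y)$ be the mean of $f$ at the output of BSC($p'$) with input $y$. With expectations under the uniform law, define

$$\Phi^*=\sup\big\{\mathbb E\Phi(T_\rho f):\ \ell\ge1,\ f:\{\pm1\}^\ell\to[-1,1],\ \mathbb Ef=\tanh H\big\}.$$

Values inside $(-1,1)$ represent randomized Boolean functions. A superscript $(j)$ will mean that bit $j$ is flipped. We use four known facts.

**F1** (hypercontractivity [19, Chaps. 9–10]). For $r\ge1$, $\|T_\rho f\|_r\le\|f\|_{1+\rho^2(r-1)}$.

Also, let $P$ be the law of independent binary pairs $(Y_j,Y_j')$, each taking all four values with probability at least $\delta>0$. There is $\chi=\chi(\delta)\in(\frac12,1)$ such that $\mathbb Ef(Y)g(Y')\le\|f\|_{1/\chi}\|g\|_{1/\chi}$. This follows from Cauchy–Schwarz in the product bases and hypercontractivity for biased bits. By the variational formula for divergence, every law $Q$ then satisfies

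$$\chi\big[D(Q_Y\|P_Y)+D(Q_{Y'}\|P_{Y'})\big]\le D(Q\|P).$$

**F2** ([20]). A $\pm1$-valued function at squared $L^2$ distance $\delta$ from a homogeneous linear function differs from some $\pm x_j$ with probability $O(\delta)$.

**F3** ([21, Theorem 6.7 and its proof]). Let $P$ be a product law on the cube, and suppose $\sum_j(F(z^{(j)})-F(z))^2\le v$ for all $z$. Then $\ln\mathbb E_Pe^{t(F-\mathbb E_PF)}\le t^2v/2$ for $t>0$. Hence $\mathbb E_QF-\mathbb E_PF\le\sqrt{2vD(Q\|P)}$.

**F4** ([22]). A sum of independent centered variables $\xi_j$ with total variance $v$ is within Wasserstein distance $W_1\le v^{-1}\sum_j\mathbb E|\xi_j|^3$ of the centered Gaussian of variance $v$.

Throughout, $G$ is a standard Gaussian with distribution function $\mathcal N$. Put $\mathcal I=\mathcal N'\circ\mathcal N^{-1}$ on $(0,1)$ and $\mathcal I=0$ elsewhere. This function is concave on $[0,1]$. Any $V\in[0,1]$, however coupled with $G$, satisfies $\mathbb E[VG]\le\mathcal I(\mathbb EV)$.

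## 3. Local Magnetizations Beyond the Shannon Limit

**Theorem 1.** *Fix $0<q<1$, $0<p<p'<\frac12$, a continuous convex $\Phi$ on $[-1,1]$, and $\epsilon>0$.*

*(a) For every sequence of encoders attaining the Shannon limit on BSC($p$), all but $o(N)$ positions satisfy $\mathbb E\Phi(m_i)\le\Phi^*+\epsilon$ on BSC($p'$).*

*(b) For some such sequence, a fraction of the positions bounded away from zero satisfy $\mathbb E\Phi(m_i)\ge\Phi^*-\epsilon$.*

### 3.1 The Construction

**Lemma 1.** *Couple $r$ source bits $\tilde U$ in any way with a uniform word $\tilde X\in\{\pm1\}^\ell$, and let $\tilde Y$ be its BSC($p'$) output. There are a Shannon-limit sequence and sets of $(\min\{1,\theta r/\ell\}+o(1))N$ positions on which the average of $\mathbb E\Phi(m_i)$ is at least*

$$\frac1r\sum_{i=1}^r\mathbb E\Phi\big(\mathbb E[\tilde U_i|\tilde Y]\big)-o(1).$$

*Proof.* Take $n=\lceil\theta N+N^{2/3}\rceil$. Couple $U$ and $X$ using $\lfloor\min\{N/r,n/\ell\}\rfloor$ independent copies of the block coupling. Let the remaining channel bits be independent fair coins, so that $X$ is uniform. Draw the codewords $x(u)$ independently from $P_{X|U=u}$.

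Let $W$ be the law of BSC($p$), and decode to a word satisfying $2^nP(u)W(y|x(u))\ge N$. For the true word, the logarithm of the left side has mean at least $CN^{2/3}$ and standard deviation $O(\sqrt N)$. Summed over all other words, the left side has mean at most $2^nP_Y(y)=1$. Thus the mean word error probability vanishes.

By convexity, knowing the code can only increase $\mathbb E\Phi$, so the claimed bound holds on average over codes. Discard the codes whose error probability exceeds the square root of its mean. They have vanishing probability and $\Phi$ is bounded, so a remaining code satisfies the bound. ∎

For (b), take $r=1$ and $\mathbb E[\tilde U|\tilde X]=f(\tilde X)$, with $f$ within $\epsilon/2$ of the supremum. Since $\Phi$ is bounded, the bound on the average gives the required positive fraction.

### 3.2 Side Information

We turn to (a). We shall attach a few code bits to each source bit and show that all other code bits together act no better than a Gaussian threshold.

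Suppose (a) fails. Along a subsequence there are sets $\Lambda$ of $\Omega(N)$ positions violating it. All further sequences are subsequences of this one. Put $V_i=1\{U_i=-1\}$.

An output of *level* $\gamma$ is the output of the BSC with crossover probability $(1-\sqrt\gamma)/2$. Lower levels are obtained from higher ones by adding noise. Fix

$$\rho^2=\gamma_1<\gamma_2<\gamma_3<\gamma_4=(1-2p)^2.$$

A *hint* is a variable $S$, generated from $U$ independently of the channel noise, with $I(U;S)=o(N)$. Every hint satisfies

$$\Delta:=1+n\ln2-\mathsf H(Y^{\gamma_4}|S)=o(N).$$

A *frame* consists, along some subsequence, of a hint and sets $J_i(S)\subset\{1,\dots,n\}$ for $i\in\Lambda$. The sets have a fixed size $k$, and each coordinate belongs to a bounded number of them. Smaller sets can be padded from $\{i,\dots,i+k-1\}$ modulo $n$. The *error* of the frame is

$$\lim_N\frac1{|\Lambda|}\sum_{i\in\Lambda}\mathbb E\operatorname{Var}(V_i\mid S,X_{J_i},\gamma',Y'),$$

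where $Y'$ has level $\gamma'$, uniform on $[\gamma_2,\gamma_3]$. We always pass to a subsequence on which this limit exists.

Constants in $O(\cdot)$ may depend on the frame. **Constants denoted by $c$ depend only on $\gamma_1,\dots,\gamma_4$.**

We need three identities. Let $\zeta$ be a bounded function of $(U,S)$, let $J=J(S)$, and let $Y$ have level $\gamma\le\gamma_3$. Put $M=\mathbb E[\zeta|S,Y_{\setminus J}]$. For $j\notin J$, condition on $(S,Y_{\setminus(J\cup j)})$, and let $b$ be the mean of $X_j$ and $\sigma_j$ its covariance with $\zeta$. Bayes' rule gives

$$\operatorname{Cov}(\zeta,X_j|S,Y_{\setminus J})=\frac{(1-\gamma)\sigma_j}{(1+\sqrt\gamma Y_jb)^2},\qquad M-M^{(j)}=\frac{2\sqrt\gamma Y_j\sigma_j}{1-\gamma b^2}.\tag{1}$$

In the time variable $-\frac12\ln\gamma$, each output bit flips at rate $\frac12$. Both the conditional law $\nu$ of $Y_{\setminus J}$ and the function $\nu M$ solve the forward equation of this process. Differentiating $\sum_y\nu\Psi(M)$ for smooth $\Psi$ gives

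$$\frac d{d\gamma}\mathbb E\Psi(M)=\frac1{4\gamma}\mathbb E\sum_{j\notin J}\big[\Psi(M)-\Psi(M^{(j)})-\Psi'(M^{(j)})(M-M^{(j)})\big].\tag{2}$$

In particular,

$$\frac d{d\gamma}\mathbb EM^2\ge\mathbb E\sum_{j\notin J}\sigma_j^2.\tag{3}$$

### 3.3 The Posterior of the Codeword

Put $b_j=\mathbb E[X_j|S,Y_{\setminus j}]$ and $\Sigma=\operatorname{Cov}(X|S,Y)$. Given $(S,Y)$, let $X^*$ have independent $\pm1$ entries with means $\sqrt\gamma Y_j$. This is the posterior that a uniform input would have.

**Lemma 2.** *For any hint, uniformly in $\gamma\le\gamma_3$,*

$$\sum_j\mathbb Eb_j^2\le c\Delta,\qquad\int_0^{\gamma_3}\mathbb E\|\Sigma-(1-\gamma)\mathrm{Id}\|_F^2\,d\gamma\le c\Delta.\tag{4}$$

*Let $e_a$ be $O(N)$ vectors of norm $O(1)$, determined by $(S,Y)$, that form a matrix of squared operator norm $O(\lambda)$. Then*

$$\sum_a\mathbb E\Big|\mathbb E\big[\exp(\mathrm ie_a\cdot X)-\exp(\mathrm ie_a\cdot X^*)\,\big|\,S,Y\big]\Big|=O(\sqrt{\lambda N\Delta}).\tag{5}$$

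*Proof.* The forward equation gives

$$-\frac d{d\gamma}\mathsf H(Y|S)=\frac1{4\gamma}\sum_j\mathbb E\Big[\sqrt\gamma b_j\ln\frac{1+\sqrt\gamma b_j}{1-\sqrt\gamma b_j}\Big]\ge\frac12\sum_j\mathbb Eb_j^2.$$

The last sum is nondecreasing in $\gamma$. Integration over $[\gamma_3,\gamma_4]$ proves the first bound.

By (1), $|\Sigma_{jj}-(1-\gamma)|\le c|b_j|$. Applying (1) twice gives $|\Sigma_{jl}|\le c|\operatorname{Cov}(X_j,X_l|S,Y_{\setminus\{j,l\}})|$ for $l\ne j$. Now (3), with $\zeta=X_j$ and $J=\{j\}$, proves the second bound.

For (5), let $\eta=\sqrt{\gamma_4}-\sqrt{\gamma_3}$, and let $Z$ be an output of level $\eta^2$ with independent noise. The product $Y_jZ_j$ is independent of $X_j$. Given that product, $Y_j$ is a BSC output whose correlation with $X_j$ is at most $\sqrt{\gamma_4}$ in absolute value. So $(Y,Z)$ can be simulated from $Y^{\gamma_4}$. Data processing and the chain rule yield

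$$\mathbb ED(P_{Z|S,Y}\|P^*_Y)\le\Delta,$$

where $P_Y^*$ is the product law of $Z$ for input $X^*$.

Define

$$\phi_a(z)=\prod_j(\cos e_{aj}+\mathrm i\eta^{-1}z_j\sin e_{aj}).$$

Then $|\phi_a|=O(1)$ and $\mathbb E[\phi_a(Z)|X,S,Y]=\exp(\mathrm ie_a\cdot X)$. Flipping $z_j$ multiplies $\phi_a$ by $1-2\mathrm i\eta^{-1}z_je_{aj}+O(e_{aj}^2)$. Hence, for any phases $\omega_a$, the function $F=\operatorname{Re}\sum_a\omega_a\phi_a$ satisfies

$$\sum_j(F(z^{(j)})-F(z))^2=O\Big(\sum_j\Big|\sum_a\omega_a\phi_ae_{aj}\Big|^2+\sum_j\Big(\sum_ae_{aj}^2\Big)^2\Big)=O(\lambda N).$$

Given $(S,Y)$, choose the phases that produce the absolute values in (5), and apply F3. ∎

### 3.4 An Isoperimetric Bound

Fix a frame. Let $\xi$ be the vector of indicators of the $2^{k+1}$ possible values of each $(U_i,X_{J_i})$, and put $A=\operatorname{Cov}(\xi|S,Y)$. Call the frame *pinned* if some $\lambda=\lambda_N\ge1$ satisfies

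$$\lambda\Delta=o(N),\qquad\lambda^{-1}\int_0^{\gamma_3}\mathbb E\|A\|_F^2\,d\gamma=o(N).\tag{6}$$

Any frame can be pinned by enlarging its hint. To see this, reveal each entry of $\xi$ at an independent exponential time of rate one. Revealing $\xi_l$ lowers the expected variance of $\xi_{l'}$ by at least $A_{ll'}^2$. Therefore $g(s)=\int_0^{\gamma_3}\mathbb E\|A_s\|_F^2d\gamma$, evaluated at time $s$, has integral $O(N)$.

With $\delta=\Delta/N$, some $s\in[\delta,\sqrt\delta]$ thus has $sg(s)=O(N/\ln(1/\delta))$. At that time $O(sN)$ nats have been added, so $\Delta_s=O(sN)$ and $\Delta_sg(s)=o(N^2)$. Take $\lambda=\max\{1,\sqrt{g(s)/\Delta_s}\}$.

For $a=(i,x)\in\Lambda\times\{\pm1\}^k$, write $\mathbb E_i$ for expectation given $(S,Y_{\setminus J_i})$, and put

$$R_a=2^k1\{X_{J_i}=x\},\qquad\zeta_a=R_aV_i,\qquad M_a=\mathbb E_i\zeta_a.$$

Let $\sigma_{aj}$ and $b_{aj}$ be the quantities in (1) for $\zeta_a$ and $J_i$, with $\sigma_{aj}=0$ for $j\in J_i$.

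The symbol $\overline{\mathbb E}$ includes uniform averaging over $a$ and, unless the level is specified, over $\gamma\in[0,\gamma_3]$. A random term is $o(1)$ if its mean absolute value tends to zero.

The law underlying $\mathbb E_i$ is the full posterior reweighted by $\prod_{j\in J_i}(1+\sqrt\gamma X_jY_j)^{-1}$. This weight is bounded above and below, and the same reweighting makes $X^*_{J_i}$ uniform. Apply (5) to the vectors $\frac\pi21_T$, $T\subset J_i$, whose matrix has bounded operator norm. Uniformly in $\gamma\le\gamma_3$, we get

$$M_a\le\mathbb E_iR_a=1+o(1).\tag{7}$$

**Lemma 3.** *In a pinned frame,*

$$\overline{\mathbb E}\sum_j\sigma_{aj}^2(b_{aj}^2+b_j^2)\to0,\tag{8}$$

*where $b_j$ may also be evaluated at another output of level at most $\gamma_3$. Moreover,*

$$\|\sigma_a\|^2\le\frac{\mathcal I(M_a)^2}{1-\gamma}+c\|\sigma_a\|_\infty+o(1),\qquad\text{and hence}\qquad\|\sigma_a\|^2\le c+o(1).\tag{9}$$

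*Proof.* We first approximate $(\sigma_{aj})$ by a matrix to which (5) applies. Write $\operatorname{Cov}(\xi,X|S,Y)=A^{1/2}K\Sigma^{1/2}$ with $\|K\|_{op}\le1$. Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalue at most $\lambda$.

The matrix $\sqrt{1-\gamma}\,\Pi A^{1/2}K$ has rows of norm at most one and squared operator norm at most $\lambda$. Since $(\sqrt u-\sqrt v)^2\le|u-v|$, its squared Frobenius distance from the covariance is at most

$$2\|A\|_F\|\Sigma-(1-\gamma)\mathrm{Id}\|_F+2\|A\|_F^2/\lambda.$$

By (4), (6) and Cauchy–Schwarz, this has mean $o(N)$.

Let $\kappa_{aj}=\operatorname{Cov}_i(\zeta_a,X_j)$ for $j\notin J_i$, and $\kappa_{aj}=0$ otherwise. By the reweighting above, $\kappa_a$ is a combination, with bounded coefficients, of the rows of $\operatorname{Cov}(\xi,X|S,Y)$ belonging to $i$, with the entries in $J_i$ set to zero.

Apply the same operations to the approximating matrix. Zeroing those entries changes its operator norm by $O(1)$, since each row and column loses boundedly many bounded entries. We obtain vectors $e_a$, vanishing on $J_i$ and satisfying the hypotheses of (5), such that

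$$\overline{\mathbb E}\|\kappa_a-(1-\gamma)e_a\|^2\to0.$$

By (1), $|\sigma_{aj}|\le c|\kappa_{aj}|$. Also $\sum_ae_{aj}^2=O(\lambda)$ for each $j$. Thus $\overline{\mathbb E}\sum_j\sigma_{aj}^2b_j^2=O(\lambda\Delta/N)+o(1)$, whichever output defines $b_j$.

The variable $b_{aj}$ is the conditional mean of $b_j$ given $(S,Y_{\setminus(J_i\cup j)})$, and these data determine $\sigma_{aj}$. Jensen's inequality completes (8). Equations (1) and (8) now give $\overline{\mathbb E}\|\sigma_a-e_a\|^2\to0$.

Next put $L_a=e_a\cdot(X-\sqrt\gamma Y)$, and define $L_a^*$ likewise from $X^*$. Since $|\mathbb E[X_j|S,Y]-\sqrt\gamma Y_j|\le c|b_j|$,

$$\sum_a\mathbb E[L_a^2|S,Y]=O\Big(N+\sqrt{\lambda N}\,\|\Sigma-(1-\gamma)\mathrm{Id}\|_F+\lambda\sum_jb_j^2\Big).$$

Therefore $\overline{\mathbb E}L_a^2=O(1)$.

Apply (5) to $te_a+\frac\pi21_T$, $T\subset J_i$, and reweight. For every $t$, both $\mathbb E_i\exp(\mathrm itL_a)$ and $\mathbb E_i[R_a\exp(\mathrm itL_a)]$ equal $\mathbb E[\exp(\mathrm itL_a^*)|S,Y]+o(1)$.

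Laws with a given bound on the second moment form a $W_1$-compact set. On that set, $W_1$ is uniformly equivalent to the metric $\int|\hat\mu(t)-\hat\nu(t)|e^{-t^2}dt$. Consequently, the law of $L_a$ under $\mathbb E_i$ approaches the conditional law of $L_a^*$ in $W_1$, in probability. The same holds after conditioning on $X_{J_i}=x$. By F4, $L_a^*$ is within $c\|e_a\|_\infty$ of $\sqrt{1-\gamma}\|e_a\|G$.

Up to terms vanishing in probability, we conclude that

$$(1-\gamma)\|e_a\|^2=\operatorname{Cov}_i(\zeta_a,L_a)=\mathbb E_i[V_iL_a|X_{J_i}=x]\le\sqrt{1-\gamma}\,\|e_a\|\,\mathcal I(M_a)+c\|e_a\|_\infty.$$

The two outer expressions are bounded, so the error also vanishes in mean. Use $uv\le(u^2+v^2)/2$ and replace $e_a$ by $\sigma_a$. ∎

### 3.5 Removing the Influential Code Bits

We want to make $\|\sigma_a\|_\infty$ small by moving influential coordinates into $J_i$. Their locations may depend on $Y$, whereas $J_i$ may depend only on the hint. The next lemma shows that locations visible at two different levels can be listed from a hint.

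In this subsection, $\gamma$ and $\gamma'$ are independent and uniform on $[0,\gamma_1]$ and $[\gamma_2,\gamma_3]$, respectively. Primes refer to level $\gamma'$.

**Lemma 4.** *Let $\mathcal L(S,\gamma,Y)$ and $\mathcal L'(S,\gamma',Y')$ be subsets of a finite set, each of expected size $O(N)$. For every $\delta>0$ there are a hint $\tilde S$ containing $S$ and a set $\mathcal K(\tilde S)$ of expected size $O(N)$ such that $\mathbb E|(\mathcal L\cap\mathcal L')\setminus\mathcal K|\le\delta N$.*

*Proof.* Given $(U,S)$, let $t_w=\Pr\{w\in\mathcal L\cap\mathcal L'\}$ and $u_w=\Pr\{w\in\mathcal L\}+\Pr\{w\in\mathcal L'\}$. Apply F1 to the noise, and then Jensen's inequality to each of the independent levels. This gives $t_w\le u_w^{2\chi}$.

Let $\mathcal Q$ be the union of $r$ copies of $\mathcal L\cap\mathcal L'$, generated from $(U,S)$ with fresh levels and noise. With $d=1-1/(2\chi)>0$,

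$$\mathbb E|(\mathcal L\cap\mathcal L')\setminus\mathcal Q|=\mathbb E\sum_wt_w(1-t_w)^r\le\mathbb E\sum_wu_wt_w^de^{-rt_w}\le r^{-d}\,O(N).$$

Fix $r$ so that this is at most $\delta N/2$.

Let $\mathcal W$ contain each element independently with probability $s=\Delta/N$, and put $\mathcal T=\mathcal L\cap\mathcal L'\cap\mathcal W$. In the next two displays, everything is conditional on $(S,\mathcal W,\gamma,\gamma')$. Apply the divergence form of F1 to the law of $(Y,Y')$ given $\mathcal T$, with the uniform-input law as reference. We obtain

$$\chi[I(\mathcal T;Y)+I(\mathcal T;Y')]\le\mathsf H(\mathcal T)+\Delta.$$

Since $\mathcal T\subset\mathcal L\cap\mathcal W$, we have $\mathsf H(\mathcal T|Y)=O(sN)$, and likewise for $Y'$. Hence

$$(2\chi-1)\mathsf H(\mathcal T)=O(sN).$$

Let $\tilde S$ consist of $S$, $\mathcal W$, the levels of the copies, and $\mathcal Q\cap\mathcal W$. The last item has conditional entropy $O(sN)=o(N)$ given the others, so $\tilde S$ is a hint.

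Let $\pi_w$ be the probability that $w\in\mathcal Q$, given these data with $\mathcal W$ replaced by $\mathcal W\setminus\{w\}$. By the chain rule, the same conditional entropy is at least $s\sum_w\mathbb Eh(\pi_w)$. Thus $\sum_w\mathbb Eh(\pi_w)=O(N)$.

The set $\mathcal K=\{w:\pi_w\ge\pi_0\}$ has expected size at most $\mathbb E|\mathcal Q|/\pi_0$, and

$$\mathbb E|\mathcal Q\setminus\mathcal K|=\sum_w\mathbb E\big[\pi_w1\{\pi_w<\pi_0\}\big]\le\frac{O(N)}{\ln(1/\pi_0)}.$$

Choose a small constant $\pi_0$. ∎

**Lemma 5.** *For every $\tau>0$, some pinned frame satisfies $\limsup\overline{\mathbb E}\|\sigma_a\|_\infty^4\le c\tau$, with $\gamma$ uniform on $[0,\gamma_1]$.*

*Proof.* Take a frame whose error is within $\tau^3$ of the infimum over all frames. Pin it, which cannot increase its error. Put

$$\mathcal L=\{(a,j):|\sigma_{aj}|\ge\tau\},\qquad\mathcal L'=\{(a,j):|\sigma'_{aj}|\ge\tau\}.$$

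By (9), these sets have expected size $O(N)$. Let $\mathcal A_a$ be the event that $(a,j)\in\mathcal L\cap\mathcal L'$ for some $j$, and let $j_a$ be the least such $j$. Pass to a subsequence on which $\overline{\mathbb E}1_{\mathcal A_a}$ has a limit $P_0$.

*Step 1: knowing $X_{j_a}$ lowers the error.* Set $c_1=(1-\gamma_3)/16$, so that $|\kappa'_{aj}|\ge4c_1|\sigma'_{aj}|$ by (1). When $X_{J_i}=x$, estimate $V_i$ by

$$M'_a+c_1\tau\,1_{\mathcal A_a}\operatorname{sgn}(\sigma'_{aj_a})\,(X_{j_a}-\mathbb E_i'X_{j_a}).\tag{10}$$

Here $\mathbb E'_i$ treats $j_a$ as fixed. This is legitimate because $j_a$ uses only outputs outside $J_i$, and $Y_{\setminus J_i}$ adds no information to $Y'_{\setminus J_i}$.

By (7), $M'_a$ alone achieves the error of the frame in the limit. Applying (1), (3) and (7) to $R_a$ gives $\max_{j\notin J_i}|\operatorname{Cov}'_i(R_a,X_j)|=o(1)$. Therefore, on $\mathcal A_a$,

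$$\mathbb E'_i\big[R_a(V_i-M'_a)(X_{j_a}-\mathbb E'_iX_{j_a})\big]=\kappa'_{aj_a}+o(1).$$

Expanding the square shows that (10) lowers the limiting mean square error by at least $(8-4)c_1^2\tau^2P_0$.

*Step 2: another frame can compute (10).* Apply Lemma 4. Let $K_i$ be the set of $j$ such that $((i,x),j)\in\mathcal K$ for some $x$. Empty every $K_i$ larger than a suitable constant. On average this affects at most $\delta N$ positions.

Let $w_j=|\{i:j\in K_i\}|$. On a further subsequence, the limit

$$g(L)=\lim_N N^{-1}\mathbb E\sum_jw_j1\{w_j>L\}$$

exists for all integers $L$. Choose $L$ with $g(L)<g(\infty)+\delta$. Choose $L_N\to\infty$ so slowly that the same expression at $L_N$ tends to $g(\infty)$.

Add to $J_i$ the coordinates of $K_i$ with $w_j\le L$, and pad. Add to $\tilde S$ the $o(N)$ values $X_j$ with $w_j>L_N$. The remaining coordinates affect at most $(\delta+o(1))N$ positions on average.

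This is a frame. Its observer can simulate $Y$ from $Y'$ and compute (10), except with probability $O(\delta)$, in which case it uses $M_a'$. Since $\delta$ is arbitrary, the choice of the original frame forces $4c_1^2\tau^2P_0\le\tau^3$. Thus $P_0\le c\tau$.

*Step 3: a large influence persists to the higher level.* Let $\mathcal G=(S,\gamma,\gamma',Y_{\setminus(J_i\cup j)})$. The law of total covariance and Jensen's inequality give

$$\big|\sigma_{aj}-\mathbb E[\sigma'_{aj}|\mathcal G]\big|\le2^k\,\mathbb E\big[|b'_j|\,\big|\,\mathcal G\big].$$

Multiply by $|\sigma_{aj}|^3$ and sum over $j$. By (8), (9), Cauchy–Schwarz and $|\sigma_{aj}|\le2^k$, the right side contributes $o(1)$. Hence

$$\overline{\mathbb E}\sum_j\sigma_{aj}^4=\overline{\mathbb E}\sum_j\sigma_{aj}^3\sigma'_{aj}+o(1)\le c\,\overline{\mathbb E}\max_j|\sigma_{aj}\sigma'_{aj}|+o(1).$$

By (9), the maximum is at most $c+o(1)$ on $\mathcal A_a$ and at most $c\tau+o(1)$ off it. Together with $P_0\le c\tau$, this proves the lemma. ∎

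### 3.6 Comparison with a Gaussian Threshold

Fix $\alpha\in(0,\frac14)$. In a pinned frame, define

$$\mu_a=\alpha+(1-2\alpha)\min\{1,\mathbb E[\zeta_a|S]\},\qquad\Gamma_a(g)=\mathcal N\Big(\frac{\mathcal N^{-1}(\mu_a)+\rho g}{\sqrt{1-\rho^2}}\Big).$$

**Lemma 6.** *Let $\Psi_a$ be convex 1-Lipschitz functions on $\mathbb R$, determined by $S$. With $M_a$ at level $\gamma_1$ and $G$ independent,*

$$\overline{\mathbb E}\big[\Psi_a(M_a)-\Psi_a(\Gamma_a(G))\big]\le3\alpha+c_\alpha\overline{\mathbb E}\|\sigma_a\|_\infty+o(1).$$

*On the right, $\gamma$ is uniform on $[0,\gamma_1]$, and $c_\alpha$ does not depend on the frame.*

*Proof.* Normalize $\Psi_a(0)=0$. Mollify it to a smooth convex function $\Psi$ within $\alpha$ of it. With $r^2=(\gamma_1-\gamma)/(1-\gamma)$, put

$$B(\gamma,m)=\mathbb E_G\Psi\Big(\mathcal N\Big(\frac{\mathcal N^{-1}(m)+rG}{\sqrt{1-r^2}}\Big)\Big).$$

Both $\mathcal N(z/\sqrt{1-\gamma})$ and $B(\gamma,\mathcal N(z/\sqrt{1-\gamma}))$ solve the backward heat equation in $(\gamma,z)$. The chain rule gives the first identity below, and a Gaussian change of variable gives the second:

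$$B_\gamma+\frac{\mathcal I(m)^2}{2(1-\gamma)}B_{mm}=0,\qquad B_m=\mathbb E_G\Psi'\big(\mathcal N(\sqrt{1-r^2}\,\mathcal N^{-1}(m)+rG)\big).$$

In particular, $B$ is convex in $m$.

Let $\hat B(\gamma,m)=B(\gamma,\alpha+(1-2\alpha)m)$, smoothly cut off between $m=1$ and $m=1+\alpha/2$. Its derivatives up to order three are bounded by $c_\alpha$ for $m\ge0$. Concavity gives $\mathcal I(\alpha+(1-2\alpha)m)\ge(1-2\alpha)\mathcal I(m)$, so on $[0,1]$,

$$\hat B_{mm}\ge0,\qquad\hat B_\gamma+\frac{\mathcal I(m)^2}{2(1-\gamma)}\hat B_{mm}\le0.$$

Insert (1) into (2) and use Taylor's formula. By (8), the denominators $1-\gamma b_{aj}^2$ can be dropped. The increase of the mean of $\hat B(\gamma,M_a)$ from level $0$ to level $\gamma_1$ is therefore at most

$$\gamma_1\overline{\mathbb E}\Big[\hat B_\gamma+\tfrac12\hat B_{mm}\|\sigma_a\|^2+c_\alpha\|\sigma_a\|_\infty\|\sigma_a\|^2\Big]+o(1).$$

By (7), the derivatives may be evaluated at $\min\{M_a,1\}$. By (9), the expression is then at most $c_\alpha\overline{\mathbb E}\|\sigma_a\|_\infty+o(1)$.

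Up to $o(1)$, the terminal value is within $2\alpha$ of $\Psi_a(M_a)$, and the initial value is within $\alpha$ of $\mathbb E_G\Psi_a(\Gamma_a(G))$. ∎

*Proof of Theorem 1(a).* Change variables affinely, so that $\Phi$ acts on $\mathbb E[V_i|Y]$ and the competing functions $f$ take values in $[0,1]$ with mean $1-q$. Affine terms of $\Phi$ contribute equally to both sides. By uniform approximation, we may take $\Phi$ to be a finite positive combination of functions $(\,\cdot-t)_+$ with $0<t<1$.

Work in a pinned frame at level $\gamma_1$. Put

$$w(x|y)=\prod_{j=1}^k\frac{1+\rho x_jy_j}2,\qquad F_i(y,g)=\sum_xw(x|y)\Gamma_{i,x}(g).$$

Fix $t$, and define $g_{i,y}$ by $F_i(y,g_{i,y})=t$. The function

$$\Psi_{i,x}(m)=\sum_yw(x|y)\big(m-\Gamma_{i,x}(g_{i,y})\big)_+$$

is convex and 1-Lipschitz. Bayes' rule for $Y_{J_i}$, together with (7), gives

$$\overline{\mathbb E}\big(\mathbb E[V_i|S,Y]-t\big)_+=\overline{\mathbb E}\,2^{-k}\sum_y\Big(\sum_xw(x|y)M_{i,x}-t\Big)_++o(1)\le\overline{\mathbb E}\Psi_a(M_a)+o(1).$$

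The differences $\Gamma_{i,x}(g)-\Gamma_{i,x}(g_{i,y})$ have the same sign for all $x$. Hence

$$2^{-k}\sum_x\Psi_{i,x}(\Gamma_{i,x}(g))=2^{-k}\sum_y(F_i(y,g)-t)_+.$$

Apply Lemma 6 in the frame of Lemma 5, and sum over the thresholds $t$. Remove the conditioning on $S$ by convexity. With $y$ uniform,

$$\overline{\mathbb E}\Phi(\mathbb E[V_i|Y])\le\overline{\mathbb E}\Phi(F_i(y,G))+\operatorname{Lip}(\Phi)\,(3\alpha+c_\alpha\tau^{1/4})+o(1).\tag{11}$$

For fixed $i$ and $S$, the central limit theorem identifies $F_i(y,G)$ as the limit in law of $T_\rho f$, as $\ell\to\infty$, where

$$f(x,x')=1\Big\{\ell^{-1/2}\sum_{j\le\ell}x'_j+\mathcal N^{-1}(\mu_{i,x})\ge0\Big\}.$$

The limiting mean of $f$ is $2^{-k}\sum_x\mu_{i,x}$. By (7), this is within $\alpha+o(1)$ of $\mathbb E[V_i|S]$. Independence of the source bits gives $\sum_iI(U_i;S)\le I(U;S)=o(N)$, so $\mathbb E[V_i|S]=1-q+o(1)$.

Mixing $f$ with the constant $0$ or $1$ corrects its mean, at an $L^1$ cost equal to the discrepancy. The first term on the right of (11) is thus at most $\Phi^*+\operatorname{Lip}(\Phi)\alpha+o(1)$. Choosing first $\alpha$ and then $\tau$ small contradicts the definition of $\Lambda$. ∎

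**Discussion.** The point $(H,T=1)$ is the triple point of the phase diagram of [1] for BSC($p$), and it is paramagnetic for BSC($p'$). The REM corresponds to the constant function $f=\tanh H$, which minimizes every convex criterion. Theorem 1 says that the best a Shannon-limit code can do for a positive fraction of its bits is to replace this constant by a Boolean function.

The theorem gives no rate of convergence. It also does not assert that all positions can approach $\Phi^*$ together, since a good $f$ may need more than $\theta$ inputs.

## 4. The Bit Error Rate in a Magnetic Field

Let $P_b(H)$ be the infimum, over sequences attaining the Shannon limit on BSC($p$), of the lower limit of the bit error rate on BSC($p'$). The ratio $\theta=h(q)/C$ varies with the field. By symmetry, $P_b$ is even.

**Theorem 2.** *Fix $0<p<p'<\frac12$ and let $\rho=1-2p'$. Then $P_b(0)=p'$, and*

$$P_b(H)=p'+\tfrac12\rho|H|+o(|H|)\quad\text{as }H\to0,$$

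$$1-q-P_b(H)=(1-q)^{1/\rho^2+o(1)}\quad\text{as }H\to+\infty.$$

### 4.1 Weak Fields

Let $m=\tanh H\ge0$ be small, so that $\theta>1$. Lemma 1, with $r=\ell=1$ and $\mathbb E[\tilde U|\tilde X]=m+(1-m)\tilde X$, gives $P_b\le p'+\rho m/2$.

By Theorem 1(a), it remains to show that $\mathbb E|T_\rho f|\le\rho(1-m)+O(m^{2/(1+\rho^2)})$ whenever $\mathbb Ef=m$. We may assume $\mathbb E|T_\rho f|\ge\rho(1-m)$. If $v$ is the Fourier weight of $f$ in degree one, then

$$\rho^2(1-2m)\le\|T_\rho f\|_2^2\le m^2+\rho^2v+\rho^4(1-v).$$

Thus $1-v=O(m)$, and $\|f-\operatorname{sgn}f\|_1\le1-\mathbb Ef^2=O(m)$. Apply F2 to $\operatorname{sgn}f$. After a symmetry of the cube, $f=x_1+g$ with $\|g\|_1=O(m)$.

Since $x_1g\le0$ and $\mathbb Eg=m$, we have $\mathbb E[x_1f]=1-\|g\|_1\le1-m$. Consequently,

$$\mathbb E|T_\rho f|=\rho\,\mathbb E[x_1f]+2\,\mathbb E(-\rho-y_1T_\rho g)_+\le\rho(1-m)+\frac2\rho\|T_\rho g\|_2^2.$$

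By F1, the last term is $O(m^{2/(1+\rho^2)})$. This proves the first two assertions. In particular, $P_b$ has a cusp at zero: a weak field increases the optimal error rate, although it decreases that of the REM.

### 4.2 Strong Fields

Put $\bar q=1-q$ and $P_i=\Pr\{U_i=-1|Y\}$. The error probability of bit $i$ is $\bar q-\mathbb E(2P_i-1)_+$.

For $f$ with values in $[0,1]$ and mean $\bar q$, F1 gives, for every $r\ge1$,

$$\mathbb E(2T_\rho f-1)_+\le2^r\|T_\rho f\|_r^r\le2^r\,\bar q^{\,r/(1+\rho^2(r-1))}.$$

Taking $r$ large and applying Theorem 1(a), we obtain $\bar q-P_b\le\bar q^{1/\rho^2-o(1)}$.

For the matching construction, let $\ell=\lceil\ln^2\bar q\rceil$ and $t=\sqrt{2\ln(4/\bar q)}$. Define

$$\mathcal A=\Big\{x:\ell^{-1/2}\sum_jx_j\ge t\Big\},\qquad\mathcal B=\Big\{y:\ell^{-1/2}\sum_jy_j\ge\frac{t+2}\rho\Big\}.$$

Hoeffding's inequality gives $\Pr(\mathcal A)\le\bar q/4$. Chebyshev's inequality gives $T_\rho1_{\mathcal A}\ge\frac34$ on $\mathcal B$. Since $1\ll t\ll\sqrt\ell$, the binomial moderate deviation estimate gives $\Pr(\mathcal B)=\bar q^{1/\rho^2+o(1)}$.

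Take $r=\lfloor1/(2\bar q)\rfloor$ independent uniform translates $(\mathcal A_i,\mathcal B_i)$ of this pair. Let $\mathcal A_i^\circ$ be the part of $\mathcal A_i$ outside all the other $\mathcal A_l$. Each point of $\mathcal A_i$ survives with probability at least $\frac78$. Some choice of translates therefore satisfies

$$\frac1r\sum_i\mathbb E\big[1_{\mathcal B_i}(2T_\rho1_{\mathcal A_i^\circ}-1)\big]\ge\Big(2\cdot\frac34\cdot\frac78-1\Big)\Pr(\mathcal B)=\frac5{16}\Pr(\mathcal B).$$

The source block whose only $-1$ is at position $i$ has probability $\bar qq^{r-1}\ge\bar q/2$. We can thus couple $r$ source bits with a uniform $\tilde X$ so that $\tilde X\in\mathcal A_i^\circ$ forces this block. Then $\Pr\{\tilde U_i=-1|\tilde Y\}\ge T_\rho1_{\mathcal A_i^\circ}(\tilde Y)$.

Since $\theta\ge\bar q$, Lemma 1 delivers this gain to a fraction $\min\{1,\theta r/\ell\}=\bar q^{\,o(1)}$ of the positions. The gain at the other positions is nonnegative. Hence $\bar q-P_b\ge\bar q^{1/\rho^2+o(1)}$, which completes the proof of Theorem 2. ∎
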